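# Subspace Reports in Network Coding and the Limits of their Compression

Claude

*Autonomous unpublished manuscript*

**Abstract—** Jafari Siavoshani, Fragouli and Diggavi showed that the subspaces which nodes collect under randomized network coding let a controller infer the topology and locate Byzantine attackers. Their general methods use reports of quadratic length. We determine how far the reports can be shortened, when they are computed from the received subspaces held at the query time $t$.

For topology inference with $n$ source packets, in-degree at most $\Delta$ and min-cuts at most $c$, each node needs to send only $\Delta\min(n,ct+1)$ field symbols and some dimensions over large fields, in place of $\Delta n^2/2$ symbols. The leading term is optimal. Over every field, for large $c$ and $3\le t\le n/c-2$, there are networks in which nearly every node must exchange $\Delta(c-1)t-3$ symbols, even with interaction.

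For locating several attackers from one round of reports, only a constant factor can be saved. We give a ten-node network in which, for large packet length $\ell$ and $t\ge\ell/20$, reports of $\ell^2/7000$ symbols cannot tell one attacker from two, although complete subspaces can. The attackers know $t$ and are computationally unbounded, but they neither communicate with each other nor overhear other reports.

## I. Introduction

In randomized network coding [2], a node forwards random linear combinations of the packets it holds. Its state is therefore a subspace, and the subspaces of neighboring nodes are related. Jafari Siavoshani, Fragouli and Diggavi [1] turned these relations into tools for network management. A controller that learns the subspaces can recover an unknown topology. If it knows the topology, it can find the nodes that inject corrupted packets.

The price is the length of the reports. The cost of topology inference is estimated in [1, §IV-C] at $\Delta n^2/2$ symbols per node. One random vector per link locates a single attacker to within two nodes [1, Theorem 6]. The method that also finds attackers downstream of other attackers [1, Theorem 8] again uses complete subspaces. We ask whether these quadratic costs are necessary, and find that the two applications have opposite answers.

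We begin with topology inference. Over large fields, it is enough for a node to send one row of the echelon form of each incoming subspace and one column of the echelon form of their sum. This takes at most $\Delta n$ symbols (Theorem 2). We prove a lower bound with the same leading term as the min-cut grows (Theorem 3). On trees whose links all have rate $c$, and over large fields, the cost lies between about $2c$ and $4c+1$ symbols, apart from one dimension count (Theorem 1).

We then turn to attackers, where we obtain our main result (Theorem 4). Suppose that an upstream attacker has polluted the inputs of a node $A$, and the controller must decide whether $A$ is honest. An honest $A$ knows all its incoming subspaces, so one might hope that it could supply a short certificate. We show that in one round every sufficiently short certificate can be forged. The proof also gives a simulation theorem for random subspaces (Theorem 5) that does not involve a network.

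All our lower bounds concern reports computed from received subspaces, as in [1]. They do not apply to nodes that keep a log of the packets they sent.

The paper proceeds as follows. §II gives the model and §III the properties of random subspaces that we need. §IV treats topology inference and §V treats attackers. §VI concludes, and the auxiliary proofs are in Appendix A.

### A. Related Work

Later work on tomography with network coding uses other observations, such as end-to-end measurements with known codebooks [3] or active probes [4]. Kehdi and Li [5] test packets against vectors orthogonal to the source space, and our upper bounds use the same principle. Le and Markopoulou [6] use authentication codes to identify in each generation an attacker whose inputs are clean. We know of no earlier lower bound on the reports of [1].

The closest lower bounds come from two-party communication complexity. Deciding whether two subspaces intersect has quadratic cost [7], [8]. Sherstov and Storozhenko [9] determined the cost of all subspace sum and intersection problems up to constant factors. In particular, containment with dimension gap $g\ge1$ costs $\Theta(g)$ symbols. This anticipates the order of growth for one link in §IV. We obtain the leading constant, summed over the links of a node, for the inputs that the protocol generates.

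These results also make it quadratically expensive for two parents of $A$ to check that a packet $w$ lies in the sum of their subspaces. They do not account for the report of $A$, which acts as an untrusted proof. The distinction matters, because a prover who knew $w$ could certify it with $2\ell$ symbols.

Several of our tools are known. Lemma 3 is a standard eigenvalue bound for Grassmann graphs [10], and Corollary 1 tensors a spectral bound as in Shaltiel [11]. Replacing a short message by a few linear constraints is in the spirit of Unruh's presampling [12]. Lemma 4(c) is a variant of a Fourier argument of Raz [13]. The new step in §V shows that the attacker can find the relevant constraints without seeing the other reports.

## II. Models: Coding and Reporting

### A. Notation

All spaces are over $\mathbb F_q$, and a *symbol* is $\log_2q$ bits. We write $X^\perp$ for the orthogonal space of $X$ under the standard product $x\cdot h$. The *distance* between random variables is the total variation distance between their laws. A random tuple of subspaces and vectors is *invariant* if every invertible linear map of the ambient space preserves its law. In bounds of the form $O(1/q)$, all other parameters are fixed.

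A network is a directed acyclic graph with source $S$, $\vartheta$ nodes and $\xi$ links. Link $e$ has an integer rate $r_e$, and $c_v$ is the min-cut from $S$ to $v$. As in [1], a link leaving $v\ne S$ has rate at most $c_v$. The span of the packets carried by $e$ in slots $1,\dots,t$ is $\Pi_e(t)$. The sum of these spaces over the links entering $v$ is $\Pi_v(t)$.

### B. Network Operation

We use the synchronous protocol of [1, §II]. The source holds an $n$-dimensional space $\Pi_S\subseteq\mathbb F_q^\ell$ and transmits from slot 1. Any other node $v$ is silent until the end of the first slot in which its dimension grows by $c_v$ and is at least $c_v+1$. In each later slot $t$, it sends $r_e$ independent uniform vectors of $\Pi_v(t-1)$ on each outgoing link $e$. Transmission continues until all nodes can decode.

When there are no attackers we identify $\Pi_S$ with $\mathbb F_q^n$. The collected subspaces are then jointly invariant.

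### C. Input to Algorithms

The *view* of a node at time $t$ is the list of spaces $\Pi_e(t)$ on its incoming links. In a *scheme*, the controller and the nodes receive finite random strings when the query is made. These strings may be arbitrarily correlated, but are independent of the dissemination. Each node then communicates with the controller, using only its view and its string.

The *load* of a node is the maximum number of symbols exchanged with it, in both directions. The order of speaking on its channel depends only on the random strings and on the bits already sent on that channel. In a *one-round* scheme, each node sends a single report of a prescribed length.

## III. Properties of Random Subspaces

The statements of this section are proved in Appendix A.

### A. Sampling and Containment

**Lemma 1.**

(a) If vectors are drawn in turn, the $j$th uniformly from a space of dimension at least $d_j$, then the first $J$ are dependent with probability at most $\sum_{j\le J}q^{j-1-d_j}$. Also, $D+c$ independent uniform vectors of a $D$-dimensional space span it except with probability $q^{-c}$.

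(b) A uniform $a$-dimensional subspace of $\mathbb F_q^n$ meets a fixed $b$-dimensional subspace nontrivially with probability at most $q^{a+b-n}$. It lies in a fixed subspace of codimension $k$ with probability at most $q^{-ka}$.

(c) If two invariant tuples each lie in the same orbit with probability at least $1-\eta$, their distance is at most $\eta$.

Let $X,Y\subseteq\mathbb F_q^n$ have dimensions $1\le a\le b<n$. Suppose that they project bijectively onto their first $a$ and first $b$ coordinates, respectively. Then there are unique vectors

$$y(X)=(\underbrace{0,\dots,0}_{a-1},1,*,\dots,*)\in X,\qquad h(Y)=(\underbrace{*,\dots,*}_{b},1,0,\dots,0)\in Y^\perp .$$

Their product involves only coordinates $a,\dots,b+1$.

**Example 1.** Let $X$ be spanned by $(1,x_2,x_3,x_4)$, and $Y$ by $(1,0,\alpha,*)$ and $(0,1,\beta,*)$. Then $h(Y)=(-\alpha,-\beta,1,0)$. The product vanishes when $x_3=\alpha+\beta x_2$, which is one of the two equations expressing $X\subseteq Y$. ∎

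Under invariance, this one equation is enough.

**Lemma 2.** Let $(X,Y)$ be an invariant pair with dimensions $1\le a\le b<n$. Except with probability $5/(q-1)$, both vectors exist, and $y(X)\cdot h(Y)=0$ holds if and only if $X\subseteq Y$.

The next lemma says that nested subspaces are only weakly correlated.

**Lemma 3.** Let $X\subseteq Y$ be a uniform nested pair with dimensions $a$ and $a+g$. For every real function $\phi$,

$$\operatorname{Var}\mathbb E[\phi(X)\mid Y]\le q^{-g}\operatorname{Var}\phi(X).$$

The same holds with $X$ and $Y$ interchanged.

**Corollary 1.** Let $Y_{i,0},Y_{i,1}$, for $1\le i\le\Delta$, be independent uniform subspaces of dimension $a+g$. Let $\theta\in\{0,1\}^\Delta$ be uniform, and draw independent uniform $a$-dimensional subspaces $X_i\subseteq Y_{i,\theta_i}$. One party holds the $X_i$ and another holds the $Y_{i,j}$. If they exchange at most $L$ symbols and the second party then names $\theta$ with probability at least $5/8$, then $L\ge\Delta g-\log_q16$.

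### B. Predictable Vectors

Let $H\subseteq\mathbb F_q^\ell$ be a random subspace of dimension $s$, and let $Y$ be any finite random variable. The vectors of $H$ that can be guessed from $Y$ are captured by the list

$$\mathcal L(Y,\tau)=\{h:\ \mathbb P[h\in H\mid Y]\ge q^{-\tau}\}.$$

For values of $Y$ of probability zero, the list is empty.

**Lemma 4.**

(a) $|\mathcal L(Y,\tau)|\le q^{s+\tau}$.

(b) Let $\mathcal M$ be a random set of at most $q^\lambda$ vectors that is conditionally independent of $H$ given $Y$. Then $H\cap\mathcal M\subseteq\mathcal L(Y,\tau)$ except with probability $q^{\lambda-\tau}$.

(c) Let $Z_1\subseteq Z_2$ be random subspaces of dimension at most $s$. Given $(Y,Z_1,Z_2)$, let $w_i$ be uniform in $Z_i^\perp$. If $\mathbb P[h\in Z_2\setminus Z_1\mid Y]\le q^{-2s}$ for all $h$, then $(Y,w_1)$ and $(Y,w_2)$ have distance at most $q^{-s/2}$.

## IV. Topology Inference

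### A. Tree Topologies

**Theorem 1.** Consider trees of depth at most $D$, where $D\ge2$, whose links all have rate $c$. Let the views be taken at one time $t$ with $2D-1<t<\lfloor n/c\rfloor$.

(i) A deterministic one-round scheme, in which each node sends its dimension and at most $4c+1$ symbols, identifies the tree with probability $1-O(1/q)$.

(ii) For large $q$, every scheme that identifies all such four-node trees with probability $2/3$ has load at least $2c-\log_q16$ at some node.

*Proof.* (i) By Lemma 1(a) and induction on the depth, with probability $1-O(1/q)$ every node at depth $l\ge1$ has dimension $c(t-2l+2)$. The dimensions thus reveal the depths. The proof of [1, Theorem 3] shows that, under our hypotheses and with probability $1-O(1/q)$, the containment $\Pi_v(t)\subseteq\Pi_u(t)$ holds only when $u$ lies on the path from $S$ to $v$. It therefore suffices to test containment between nodes whose dimensions differ by $2c$.

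A node of dimension $b<n$ computes $y$ and $h$ for its own subspace. It sends $y_{b+1},\dots,y_{b+2c+1}$ and $h_{b-2c},\dots,h_{b-1}$, omitting indices out of range. Since $h_b=-y_{b+1}$, the controller can evaluate every required product, and Lemma 2 applies.

(ii) Give the source two children, and attach a leaf to one of them. By Lemma 1(c), the views are within distance $O(1/q)$ of those in Corollary 1 with $\Delta=1$ and $g=2c$. Apply the corollary with the leaf as the first party. ∎

### B. General Topologies

The rule of [1, Theorem 4] uses the views at times $t$ and $t+1$. It declares the tail of a link $e$ to be the node $u$ of least dimension such that $\Pi_e(t+1)\subseteq\Pi_u(t)$. Apart from an event of probability $O(1/q)$, the rule is correct whenever

$$\text{all links are active in slot }t+1\text{ and the spaces }\Pi_u(t)\text{ are distinct.}\tag{1}$$

**Theorem 2.** Suppose that in-degrees are at most $\Delta$ and min-cuts are at most $c$, and put $N=\min(n,ct+1)$. There is a deterministic one-round scheme, in which each node sends at most $\Delta+1$ dimensions and $\Delta N$ symbols, that reproduces the output of this rule except with probability $5\vartheta\xi/(q-1)$.

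*Proof.* For $u\ne S$, the space $\Pi_u(t)$ lies in the span of the packets that crossed a minimum cut, so its dimension is at most $ct$. Thus every node subspace other than $\mathbb F_q^n$ has dimension less than $N$.

Node $v$ sends $b=\dim\Pi_v(t)$ and the dimensions $a_e=\dim\Pi_e(t+1)$ of its incoming links. It also sends:

- coordinates $a_e+1,\dots,N$ of $y(\Pi_e(t+1))$, for each incoming link with $0<a_e<N$;
- coordinates $1,\dots,b$ of $h(\Pi_v(t))$, if $b<N$.

It sends zeros in place of a vector that does not exist. If $b<N$, then $b\le\sum_e\min(a_e,N)$. Link $e$ contributes at most $N-\min(a_e,N)$ symbols, so the total is at most $\Delta N$.

Consider a link $e$ and a node $u$. If $a_e=0$, or $a_e>\dim\Pi_u(t)$, or $\dim\Pi_u(t)=n$, the dimensions decide the containment. Otherwise the controller has all the coordinates needed for Lemma 2. Conditioning on dimensions preserves invariance, so a union bound over the pairs $(e,u)$ completes the proof. ∎

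**Theorem 3.** Let $\Delta,K\ge1$, $c\ge K+\Delta+8$ and $3\le t\le n/c-2$. There is a family of networks on the same $K+2\Delta+1$ nodes, with in-degrees at most $\Delta$ and min-cuts at most $c$, with the following properties.

(i) Each network satisfies (1) with probability $1-O(1/q)$.

(ii) For every $q$, a scheme that identifies each network with probability at least $2/3$ from the views at times $t$ and $t+1$ has load at least $\Delta(c-1)t-3$ at each of $K$ nodes.

*Proof.* The source feeds $2\Delta$ *hubs* $u_{i,0},u_{i,1}$, each at rate $c$. There are $K$ *leaves*. For each $i\le\Delta$, each leaf has a link of rate 1 from exactly one of $u_{i,0}$ and $u_{i,1}$. The family consists of all such choices.

We first replace the views by the following ideal ones.

- The spaces $\Pi_u(t)$ of the hubs are independent and uniform of dimension $ct$.
- Given these, the spaces $\Pi_e(t+1)$ of the leaf links are independent uniform $(t-1)$-dimensional subspaces of the corresponding $\Pi_u(t)$.
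- Each $\Pi_e(t)$ is a uniform hyperplane of $\Pi_e(t+1)$, and each $\Pi_u(t+1)$ is a uniform extension of $\Pi_u(t)$ by $c$ dimensions.

In both the real and the ideal law, the groups formed by a hub and its outgoing links are independent and invariant. Consider one group.

In the real law, the first $c(t+1)$ packets received by the hub are independent except with probability $q^{-c}$. The hub then starts in slot 3. In slot $j+2$ it draws from a space of dimension $c(j+1)$, and by the end of that slot it has sent at most $Kj$ packets. Its outgoing packets are therefore jointly independent except with probability

$$\sum_{j\ge1}q^{Kj-c(j+1)}\le q^{-c}.$$

In the ideal law, the link spaces of the group form a direct sum except with probability $q^{K(t-1)-ct}\le q^{-c}$. The configurations with the stated dimensions and containments, and with a direct sum of link spaces, form one orbit. By Lemma 1(c), the two laws of all the views have distance at most $4\Delta q^{-c}<1/24$.

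For (i), two hubs coincide with probability $O(1/q)$, and every leaf has dimension less than $ct$. Hence no leaf contains the space of a hub. In the ideal law, a leaf then contains a given link space of another leaf with probability at most $1/q$.

For (ii), fix a leaf $v$ and the parents of all other leaves. Choose the parents of $v$ by a uniform $\theta\in\{0,1\}^\Delta$. Under the ideal law the scheme succeeds with probability at least $5/8$. One party can generate the view of $v$ from its spaces $\Pi_e(t+1)$. A second party can generate all other views from the spaces $\Pi_u(t)$ of the hubs, and run the controller. This is the setting of Corollary 1 with $g=(c-1)t+1$. The load of $v$ is therefore at least $\Delta g-4\ge\Delta(c-1)t-3$. ∎

### C. Practical Considerations

Take $K$ large compared with $\Delta$, and $t$ close to $n/c$. For large $n$, almost every node then needs almost $\Delta n$ symbols. So over large fields the worst-case total cost is asymptotically $\vartheta\Delta n$, compared with $\vartheta\Delta n^2/2$ in [1].

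For small fields the error bound of Theorem 2 is not useful. A node can instead send $j$ uniform vectors from each $\Pi_e(t+1)$ and $j$ from $\Pi_v(t)^\perp$. Each pair of vectors exposes a false containment with probability at least $(1-1/q)^2\ge1/4$. Hence $O(\Delta n\log(\vartheta\xi))$ symbols per node give small constant error over every field.

## V. Locating Byzantine Attackers

### A. Problem Formulation

The controller now knows the topology and $\Pi_S$, and packets are vectors of $\mathbb F_q^\ell$. An attacker may send arbitrary packets and an arbitrary report. The *subset test* of [1, Theorem 8] checks whether the spaces leaving a node lie in the sum of the spaces of its parents. It is applied there to attackers at pairwise distance greater than two, and uses $O(\ell^2)$ symbols per link.

Fix $c=20$ and consider the following network, in which the labels are rates:

$$S\xrightarrow{\,3c\,}B,\qquad B\xrightarrow{\,3c\,}Q_i\xrightarrow{\,2c\,}P_i\xrightarrow{\,c\,}A\quad(i=1,2,3),\qquad A\xrightarrow{\,1\,}R.\tag{2}$$

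It has ten nodes. The nodes $B$ and $A$ are at distance three, and the min-cut of each node other than $S$ equals its total incoming rate.

**Theorem 4.** There is an absolute constant $\ell_0$ such that the following holds for every $q$, every $\ell\ge\ell_0$, every $2\le n<\ell$ and every query time $t\ge\ell/20$. Fix a one-round scheme on network (2) whose reports have at most $\ell^2/7000$ symbols. Then there are two attacks, one by $B$ alone and one by $B$ and $A$, such that:

(i) node $A$ passes the subset test in the first attack, and fails it with probability at least $0.99$ in the second;

(ii) the observations of the controller in the two attacks have distance at most $0.01$.

The attackers know $t$ and the scheme, and are computationally unbounded. Each uses only its own received packets, its own coins and its own random string.

In particular, a controller that must say whether $A$ is an attacker, or how many attackers there are, errs with probability at least $0.49$ in one of the two attacks.

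**Example 2.** Suppose that $A$ has received $U_1$ and $U_2$ from two parents and has sent a packet $w$. Imitating §IV, we could ask $A$ for vectors $y_i\in U_i$ and $h\in(U_1+U_2)^\perp$. We would check $y_i$ against parent $i$, and $h$ against $y_1$, $y_2$ and $w$. A dishonest $A$ passes by sending genuine $y_1,y_2$ and any $h$ orthogonal to these and to its corrupted packet. ∎

We now show that every short report has a flaw of this kind.

### B. Forging a Short Report

Let $k=\lfloor\ell/500\rfloor\ge1$, and let $d$ be an integer such that $s=\ell-2d$ lies in $[17k,18k]$. Then

$$d-6s\ge 0.266\,\ell\ge\ell/4+1.\tag{3}$$

Let $(U_1,U_2)$ be a uniform pair of $d$-dimensional subspaces of $\mathbb F_q^\ell$ with $U_1\cap U_2=\{0\}$. Given this pair, draw independently and uniformly spaces $V_i\supseteq U_i$ of dimension $d+8k$ and a vector $w\in U_1+U_2$. These model the inputs of $A$, the spaces of its parents, and its output.

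Let $\rho$ be a finite random variable independent of all of these, and let $\rho_A$ be a function of $\rho$. Consider two messages

$$m=f(\rho_A,U_1,U_2),\qquad m'=f'(\rho,V_2),$$

where the pair $(m,m')$ takes at most $q^{k\ell/4}$ values. The observer sees both messages, and also sees $\rho$, $V_1$ and $w$ in full.

**Theorem 5.** In this setting there is a randomized map $\mathsf F$ with the following property. If $w^*$ is uniform in $\mathbb F_q^\ell$ and independent of everything else, and $m^*=\mathsf F(\rho_A,V_1,V_2,w^*)$, then

$$(\rho,m,m',V_1,w)\quad\text{and}\quad(\rho,m^*,m',V_1,w^*)$$

have distance at most $15q^{-k}$.

*Proof.* Put $H=(U_1+U_2)^\perp$, which has dimension $s$. Its elements are the linear constraints satisfied by the honest packet $w$. The constraints that the observer can guess form the list

$$\mathcal L_0=\mathcal L(Y_0,2s),\qquad Y_0=(\rho,m,m',V_1),$$

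which has at most $q^{3s}$ elements. We construct a proper subspace $Z\subset H$ that almost always contains $H\cap\mathcal L_0$, without using $V_1$, $m'$ or the part of $\rho$ hidden from $A$.

For this purpose draw an auxiliary uniform space $V'\supseteq U_1$ of dimension $d+4k$. Given $(U_1,U_2)$, it is independent of all the other variables.

*Step 1: few candidates, whatever $V_1$ is.* Let

$$Y_1=(\rho,m,m',U_1),\qquad \mathcal C=H\cap\mathcal L(Y_1,4s).$$

Given $Y_1$, the spaces $V_1$ and $H$ are independent. By Lemma 4(b),

$$H\cap\mathcal L_0\subseteq\mathcal C\quad\text{except with probability }q^{-s}.\tag{4}$$

Now condition only on $(\rho,U_1)$. The image of $U_2$ in $\mathbb F_q^\ell/U_1$ is uniform of dimension $d$. So any $k$ fixed independent vectors all lie in $H$ with probability at most $q^{-kd}$. There are at most $q^{k\ell/4}$ possible lists $\mathcal L(Y_1,4s)$, one for each value of $(m,m')$, and each has at most $q^{5s}$ elements. A union bound over the lists and their $k$-tuples, together with (3), gives

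$$\mathbb P\big[|\mathcal C|>q^k\big]\le q^{k\ell/4+5sk-kd}\le q^{-k}.\tag{5}$$

*Step 2: replacing $V_1$ by $V'$.* Condition on $\Omega=(\rho,U_1,U_2,V_2)$, which determines $m$, $m'$ and $\mathcal C$. Assume that $|\mathcal C|\le q^k$. Put

$$p_h=\mathbb P[h\in\mathcal L_0\mid\Omega],\qquad \mathcal C^+=\{h\in\mathcal C:\ p_h\ge q^{-2k}\}.$$

A union bound gives

$$\mathcal C\cap\mathcal L_0\subseteq\mathcal C^+\quad\text{except with probability }q^{-k}.\tag{6}$$

Let $\hat p_h$ be the fraction of the $(d+8k)$-dimensional spaces $X\supseteq V'$ for which $h$ belongs to the list $\mathcal L_0$ evaluated at $Y_0=(\rho,m,m',X)$. Define

$$\mathcal M=\{h:\ \hat p_h\ge q^{-2k}/2\}.$$

This set is a function of $(\rho,m,m',V')$. Since $\sum_h\hat p_h\le q^{3s}$, it has at most $2q^{3s+2k}\le q^{4s}$ elements.

Given $\Omega$, the variable $\hat p_h$ has mean $p_h$. By Lemma 3, applied in $\mathbb F_q^\ell/U_1$ with gap $4k$, its variance is at most $q^{-4k}p_h$. For $h\in\mathcal C^+$, Chebyshev's inequality gives $\mathbb P[\hat p_h<p_h/2\mid\Omega]\le4q^{-2k}$. Hence

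$$\mathcal C^+\subseteq\mathcal M\quad\text{except with probability }4q^{-k}.\tag{7}$$

*Step 3: removing $m'$ and the hidden randomness.* Let

$$Y_2=(\rho_A,m,V',U_2),\qquad Z=\operatorname{span}\big(H\cap\mathcal L(Y_2,5s)\big).$$

The space $Z$ is a function of $(\rho_A,U_1,U_2,V')$. Given $Y_2$, the pair $(\rho,V_2)$ is independent of $H$, and therefore so is $\mathcal M$. By Lemma 4(b), $H\cap\mathcal M\subseteq Z$ except with probability $q^{-s}$. Together with (4)–(7), this gives

$$H\cap\mathcal L_0\subseteq Z\quad\text{except with probability }8q^{-k}.\tag{8}$$

*Step 4: no constraint in $Z$ holds on both parents.* By Lemma 1(b) in $\mathbb F_q^\ell/U_1$, we have $V'\cap U_2=\{0\}$ except with probability $q^{4k-s}\le q^{-k}$. Condition on a value of $(\rho_A,V',U_2)$ with this property. Then $U_1$ is a uniform $d$-dimensional subspace of $V'$, and $H_0=(V'+U_2)^\perp$ is a subspace of $H$ of dimension $s-4k$.

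If $k$ vectors of $U_2^\perp$ are independent modulo $H_0$, they define independent functionals on $V'$. They all lie in $H$ with probability at most $q^{-kd}$. Take a union bound over the values of $m$ and the $k$-tuples of $\mathcal L(Y_2,5s)$. Except with probability $q^{k\ell/4+6sk-kd}\le q^{-k}$, the space $Z$ has dimension less than $k$ modulo $H_0$. Thus $\dim Z\le s-3k$ except with total probability $2q^{-k}$.

Two applications of Lemma 1(b), modulo $U_1$ and then modulo $U_2$, show that $V_1\cap V_2=\{0\}$ except with probability $q^{8k-s}+q^{16k-s}\le2q^{-k}$. Given this event and $(\rho,U_1,U_2,V')$, the space $(V_1+V_2)^\perp$ is by symmetry a uniform subspace of $H$ of dimension $s-16k\le2k$. If $\dim Z\le s-3k$, it meets $Z$ nontrivially with probability at most $q^{-k}$. Therefore

$$V_1\cap V_2=\{0\}\ \text{ and }\ Z\cap(V_1+V_2)^\perp=\{0\},\quad\text{except with probability }5q^{-k}.\tag{9}$$

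*Step 5: the forgery.* Given all the variables so far, draw $w'$ uniformly from $Z^\perp$.

First, $w'$ looks honest to the observer. Apply Lemma 4(c) with $Y=Y_0$ and $Z_2=H$. Take $Z_1=Z$ when the containment in (8) holds, and $Z_1=H$ otherwise. The probability $\mathbb P[h\in Z_2\setminus Z_1\mid Y_0]$ is zero for $h\in\mathcal L_0$, and is less than $q^{-2s}$ for all other $h$. Hence

$$(Y_0,w)\text{ and }(Y_0,w')\text{ have distance at most }8q^{-k}+q^{-s/2}\le9q^{-k}.\tag{10}$$

Second, $w'$ is almost independent of the parents. Apply Lemma 4(c) with $Y=(\rho,V_1,V_2)$ and $Z_1=\{0\}$. Take $Z_2=Z$ when the event in (9) holds, and $Z_2=\{0\}$ otherwise. A nonzero $h$ can lie in $Z_2$ only if $V_1\cap V_2=\{0\}$ and $h\notin V_i^\perp$ for some $i$. For such a value of $Y$, the space $U_i$ is uniform in $V_i$, so $h\in U_i^\perp$ has probability at most $q^{-d}\le q^{-2s}$. Hence

$$(\rho,V_1,V_2,w')\text{ and }(\rho,V_1,V_2,w^*)\text{ have distance at most }6q^{-k}.\tag{11}$$

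Define $\mathsf F(\rho_A,V_1,V_2,x)$ to be a sample from the conditional law of $m$ given $\rho_A$, $V_1$, $V_2$ and $w'=x$. If this condition has probability zero, the output is arbitrary. Given $\rho_A$, the tuple $(m,V_1,V_2,w')$ is independent of $\rho$. So applying $\mathsf F$ to the first tuple in (11) reproduces exactly the law of $(\rho,V_1,V_2,w',m)$. Applying it to the second produces $(\rho,V_1,V_2,w^*,m^*)$. Since $m'$ is a function of $(\rho,V_2)$, the theorem follows from (10) and (11). ∎

### C. The Case of Two Adversaries

It remains to produce this setting in network (2). Node $B$ *opens branch $i$ with a space $V$* in a given slot if it is silent toward $Q_i$ before that slot, and from that slot on sends it independent uniform vectors of $V$.

**Lemma 5.** Suppose that a branch is opened in slot 1 with a space $V$ of dimension $D\ge12c$. Except with probability $8q^{-c}$, its three links start in slots 1, 3 and 5, and on each of them the first $D-3c$ packets are independent and the first $D+c$ packets span $V$.

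*Proof.* See Appendix A. ∎

*Proof of Theorem 4.* Below, $o(1)$ tends to zero as $\ell\to\infty$, uniformly in the other parameters. Choose $k,d,s$ as in §V-B, with $d$ a multiple of $c$. This is possible for large $\ell$.

In both attacks, $B$ draws independent uniform spaces $V_1,V_2$ of dimension $d+8k$ and uses them to open branches 1 and 2. It opens branch 3 with $\mathbb F_q^\ell$ in slot $t-5$. It computes its report truthfully from what it received from $S$. The purpose of branch 3 is to fix the slot in which an honest $A$ starts.

*Attack I.* Node $B$ opens branches 1 and 2 in slot $t-d/c-3$, and $A$ is honest. By Lemmas 1 and 5, the following hold except with probability $24q^{-c}+o(1)$.

- For $i=1,2$, both $Q_i$ and $P_i$ hold all of $V_i$ at time $t$, since each has received more than $2d$ packets.
- For $i=1,2$, the space $U_i$ that $A$ has received from $P_i$ by time $t$ has dimension $d$.
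- The dimension of $A$ grows by $c_A=3c$ for the first time in slot $t-1$. Here we use that $V_1$, $V_2$ and the span of the $18c$ packets sent into branch 3 form a direct sum with probability $1-o(1)$.

So $A$ sends exactly one packet, in slot $t$. We can write it as $w_1+w_2+w_3$, where the $w_i$ are drawn independently and uniformly from the three link spaces of $A$ at time $t-1$. Put $w=w_1+w_2$.

The triples $(V_i,U_i,w_i)$, $i=1,2$, are independent and invariant. Each lies, except with probability $8q^{-c}+o(1)$, in the single orbit with $0\ne w_i\in U_i\subset V_i$ and the stated dimensions. By Lemma 1(b) and (c), the tuple $(U_1,U_2,V_1,V_2,w)$ is within distance $16q^{-c}+o(1)$ of the law in §V-B.

Let $\rho$ consist of all the random strings, the packets from $S$ to $B$, the packets on branch 3, and $w_3$. It is independent of branches 1 and 2. Let $\rho_A$ consist of the string of $A$ and its third link space. Let $m$ be the report of $A$, and let $m'$ be the pair of reports that $Q_2$ and $P_2$ make when they hold $V_2$. These three reports have at most $3\ell^2/7000\le k\ell/4$ symbols in total.

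The nodes $Q_1$ and $P_1$ hold $V_1$, and $R$ holds the span of $w+w_3$. Outside the exceptional event, the observation of the controller is therefore a fixed function $\Phi(\rho,m,m',V_1,w)$.

*Attack II.* Node $B$ opens branches 1 and 2 in slot 1. Since $c(t-4)\ge\ell-4c$, Lemma 5 shows that all three links of branch $i$ have carried all of $V_i$ by time $t$, for $i=1,2$, except with probability $16q^{-c}$. In particular, $A$ learns $V_1$ and $V_2$ from its own links.

Node $A$ is silent until slot $t$, when it sends a uniform vector $x\in\mathbb F_q^\ell$. It privately draws $w_3$ as in Attack I and puts $w^*=x-w_3$. This vector is uniform and independent of $(\rho,V_1,V_2)$. When queried, $A$ reports $m^*=\mathsf F(\rho_A,V_1,V_2,w^*)$.

Outside the exceptional event, the controller observes $\Phi(\rho,m^*,m',V_1,w^*)$. The variable $\rho$ has the same law as before, and $(V_1,V_2)$ is within distance $q^{-s}$ of its law in §V-B.

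By Theorem 5, the two observations have distance at most $56q^{-c}+o(1)<0.01$. This proves (ii).

For (i), an honest node always passes the subset test. In Attack II, the spaces of the parents of $A$ have a sum of dimension at most $2d+16k+18c\le\ell-k+18c$. This sum contains $x$ with probability at most $q^{18c-k}=o(1)$. ∎

## VI. Conclusions and Discussion

For reports computed from received subspaces, the two applications of [1] studied here have different costs. Topology inference over large fields has worst-case cost asymptotic to $\Delta n$ symbols per node. Finding an attacker downstream of another in one round can require $\Omega(\ell^2)$ symbols, which is the order of a complete subspace.

The restriction to one round in Theorem 4 cannot be dropped. To test a node whose parents and child are honest, the controller can obtain a uniform vector from the child's link space, ask the node to write it as a sum of one vector per parent, and ask each parent to confirm its summand. An honest node always succeeds. A node that violates the subset test on that link fails with probability at least $1-1/q$. This takes three rounds and $O(\Delta\ell)$ symbols.

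We have not optimized the constant $1/7000$, nor determined the leading constant for topology inference over small fields. The proof of Theorem 4 uses the waiting rule of [1] to make $A$ send a single packet before the query, and the forgery is not claimed to be efficient. It remains open whether Theorem 5 extends to a number of packets proportional to $\ell$.

## Appendix A: Proofs

*Proof of Lemma 1.* (a) The span of the earlier vectors has at most $q^{j-1}$ elements, which gives the first claim. For the second, each of the fewer than $q^D$ nonzero functionals vanishes on all the vectors with probability $q^{-D-c}$.

(b) Each nonzero vector lies in the random subspace with probability at most $q^{a-n}$, and a union bound gives the first claim. For the second, draw a basis one vector at a time. While the earlier vectors lie in the fixed subspace, the next does so with probability at most $q^{-k}$.

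(c) An invariant law conditioned on an orbit is uniform on it. The two laws thus share a component of mass $1-\eta$. ∎

*Proof of Lemma 2.* Condition on the orbit of $(X,Y)$. We may then regard the pair as fixed and the coordinate functionals $f_1,\dots,f_n$ as a uniform basis of the dual space. Only $f_1,\dots,f_{b+1}$ matter. Replacing them by independent uniform functionals changes probabilities by at most $1/(q-1)$.

Each of $y=y(X)$ and $h=h(Y)$ then fails to exist with probability at most $1/(q-1)$. If $X\subseteq Y$, their product is zero.

Suppose that $X\not\subseteq Y$. Given that it exists, $y$ is by symmetry a uniform nonzero vector of $X$, so it lies in $Y$ with probability at most $1/q$. If $y\notin Y$, let $y'\in Y$ agree with $y$ on $f_1,\dots,f_b$. Then

$$y\cdot h=(y-y')\cdot h=f_{b+1}(y-y').$$

The nonzero vector $y-y'$ depends only on $f_1,\dots,f_b$, so this value is zero with probability $1/q$. The five error terms sum to at most $5/(q-1)$. ∎

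*Proof of Lemma 3.* Let the ambient dimension be $n$, and write $[j]=(q^j-1)/(q-1)$. Let $\lambda_j$ be the squared norm, on functions of mean zero, of the conditional expectation between dimensions $j$ and $j+1$. The two directions are adjoint and have the same norm. Clearly $\lambda_0=0$.

On $j$-dimensional subspaces, $1\le j<n$, let $M^+$ be the random walk that goes up one dimension and back down. Let $M^-$ go down and back up. Their largest eigenvalues on functions of mean zero are $\lambda_j$ and $\lambda_{j-1}$. They stay in place with probabilities $1/[j+1]$ and $1/[n-j+1]$. Otherwise, both move to a uniform subspace meeting the current one in dimension $j-1$. Therefore

$$I-M^+=\frac{1-1/[j+1]}{1-1/[n-j+1]}\,(I-M^-),\qquad 1-\lambda_j\ge\frac{q[j]}{[j+1]}(1-\lambda_{j-1}).$$

It follows that $1-\lambda_j\ge q^j/[j+1]\ge1-1/q$. The conditional expectation across a gap $g$ is a composition of $g$ such operators, so its squared norm is at most $q^{-g}$. ∎

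*Proof of Corollary 1.* By averaging, we may assume that the protocol is deterministic. Define

$$T\phi(Y_0,Y_1)=\tfrac12\big(\mathbb E[\phi(X)\mid X\subseteq Y_0]-\mathbb E[\phi(X)\mid X\subseteq Y_1]\big),$$

and take norms with respect to uniform measures. The operator $T$ annihilates constants, so Lemma 3 gives $\|T\|\le q^{-g/2}$. Hence $\|T^{\otimes\Delta}\|\le q^{-\Delta g/2}$.

The transcripts partition the input pairs into at most $q^L$ rectangles $\mathcal A_\tau\times\mathcal B_\tau$. Let $\beta_\tau$ be zero outside $\mathcal B_\tau$, and $\pm1$ on it according to the parity of the guess. The parity of the guess has correlation at least $1/4$ with that of $\theta$. Writing $\mu$ for the uniform product measure, we obtain

$$\tfrac14\le\sum_\tau\langle T^{\otimes\Delta}1_{\mathcal A_\tau},\beta_\tau\rangle\le q^{-\Delta g/2}\sum_\tau\sqrt{\mu(\mathcal A_\tau\times\mathcal B_\tau)}\le q^{(L-\Delta g)/2},$$

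where the last step is the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.* Part (a) follows from $\sum_h\mathbb P[h\in H\mid Y]=q^s$. For (b), condition on $Y$ and $\mathcal M$, and take a union bound over $\mathcal M\setminus\mathcal L(Y,\tau)$.

For (c), condition on $Y$ and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Then $\mathbb E[\chi(h\cdot w_i)\mid Y]=\mathbb P[h\in Z_i\mid Y]$. The Fourier coefficients of the two conditional laws thus differ by $\delta_h=\mathbb P[h\in Z_2\setminus Z_1\mid Y]$. Since $\delta_h\le q^{-2s}$ and $\sum_h\delta_h\le q^s$, we have $\sum_h\delta_h^2\le q^{-s}$. Parseval's identity and the Cauchy–Schwarz inequality bound the distance by $q^{-s/2}$. ∎

*Proof of Lemma 5.* Number the links of the branch 1, 2, 3. We use Lemma 1(a) throughout.

The first $D-c$ packets on link 1 are independent except with probability $q^{-c}$. Link 2 then starts in slot 3, and its $j$th packet is drawn from a space of dimension at least $\min(3c+3j/2,\,D-c)$. So its first $D-2c$ packets are independent except with probability $2q^{-c}$.

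Link 3 then starts in slot 5, and its $j$th packet is drawn from a space of dimension at least $\min(2c+2j,\,D-2c)$. So its first $D-3c$ packets are independent except with probability $2q^{-c}$.

Suppose that the tail of link $i$ holds all of $V$ when it sends packet number $D-ic+1$. The $(i+1)c$ packets starting with that one then complete the span to $V$, except with probability $q^{-c}$. The supposition is true for link 1, which is thus complete by slot $D/(3c)+2\le D/(2c)$. It is then true for link 2, which is complete by slot $D/(2c)+4\le D/c$, and hence also for link 3. The error probabilities sum to $8q^{-c}$. ∎

## References

[1] M. Jafari Siavoshani, C. Fragouli and S. N. Diggavi, "Subspace properties of network coding and their applications," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 2599–2619, 2012. Numbering follows arXiv:1106.5387.

[2] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

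[3] H. Yao, S. Jaggi and M. Chen, "Passive network tomography for erroneous networks: A network coding approach," arXiv:0908.0711.

[4] P. Sattari, C. Fragouli and A. Markopoulou, "Active topology inference using network coding," *Physical Communication*, 2013.

[5] E. Kehdi and B. Li, "Null keys: Limiting malicious attacks via null space properties of network coding," in *Proc. IEEE INFOCOM*, 2009.

[6] A. Le and A. Markopoulou, "Cooperative defense against pollution attacks in network coding using SpaceMac," arXiv:1102.3504.

[7] X. Sun and C. Wang, "Randomized communication complexity for linear algebra problems over finite fields," in *Proc. STACS*, 2012.

[8] Y. Li, X. Sun, C. Wang and D. P. Woodruff, "On the communication complexity of linear algebraic problems in the message passing model," arXiv:1407.4755.

[9] A. A. Sherstov and A. A. Storozhenko, "The communication complexity of approximating matrix rank," arXiv:2410.20094.

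[10] A. E. Brouwer, A. M. Cohen and A. Neumaier, *Distance-Regular Graphs*, Springer, 1989, §9.3.

[11] R. Shaltiel, "Towards proving strong direct product theorems," *Computational Complexity*, vol. 12, 2003.

[12] D. Unruh, "Random oracles and auxiliary input," in *Proc. CRYPTO*, 2007.

[13] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. IEEE FOCS*, 2016.
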